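# Heavy-Tailed Distributions and Maximum Entropy with Fractional Moments: Exact Rates and the Limits of Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the maximum entropy (MaxEnt) method with fractional moments, the exponents are optimized in order to accelerate convergence in entropy. We determine how much this can achieve for heavy-tailed laws. We treat densities on $(0,\infty)$ that are comparable to powers at both ends and whose log-density, on the logarithmic scale, has a Fourier transform with power–exponential asymptotics. We bound the residual entropy from below for every choice of $n$ real exponents with finite moments. We then show that every choice of $n$ distinct positive exponents bounded away from the tail index attains this bound up to a constant factor. For the generalized beta law of the second kind with shape parameters $p,q$, the exact order is $n^{-2(p+q)}(\ln n)^{p+q-2}$. For the double Pareto law with indices $a,b$, the residual entropy is asymptotic to $\pi^2ab/(6(a+b)^2\ln^3n)$, and optimization does not even improve the constant.

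**Keywords:** maximum entropy; fractional moments; convergence in entropy; heavy tails; lower bounds

**MSC:** 62E17; 41A25; 44A60; 94A17

## 1. Introduction

When only finitely many expectations of a positive random variable $X$ are known, Jaynes' principle [1] replaces its density $f$ with the compatible density of largest entropy. Suppose the data are the fractional moments $E(X^{\alpha_j})$ of distinct non-zero orders $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)$, and put $\alpha_0=0$. The MaxEnt approximation is then sought in the form

$$f_n(x)=\exp\Big\{-\sum_{j=0}^n\lambda_jx^{\alpha_j}\Big\}.\tag{1}$$

With $h_f=-\int f\ln f$, its quality is measured by the residual entropy

$$R(\boldsymbol\alpha)=\sup\Big\{h_{\tilde f}:\ \tilde f\ge0,\ \int_0^\infty x^{\alpha_j}\tilde f\,dx=E(X^{\alpha_j}),\ j=0,\dots,n\Big\}-h_f.\tag{2}$$

If a density (1) with the prescribed moments exists, then $R(\boldsymbol\alpha)=h_{f_n}-h_f$, which is the Kullback–Leibler divergence $D(f,f_n)$. In any case, Gibbs' inequality gives $D(f,f_n)\ge R(\boldsymbol\alpha)$ for every density of the form (1). A lower bound for $R$ therefore applies however the multipliers are computed.

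Novi Inverardi and Tagliani [2] study convergence of the residual entropy to zero, without a rate. They recommend minimizing it over $\boldsymbol\alpha$ to speed up convergence, and they name heavy tails as a natural field of application. The minimization is non-convex and costly, so it is worth knowing what it can deliver.

The aim of this paper is to answer that question for densities with power behavior at $0$ and $\infty$, under the regularity condition (H2) of Section 2. The best possible rate turns out to be essentially a power of $n$ in the analytic case, and only a power of $\ln n$ in the case of finite smoothness. In both cases it is already reached by arbitrary distinct exponents in $(0,\alpha_{\max}]$, where $\alpha_{\max}$ is any fixed number below the tail index.

Section 2 describes the class of densities and the earlier work, and Section 3 collects the tools. Sections 4.1 and 4.2 identify which features of $f$ the moments fix and which they leave free. The main result is proved in Section 4.3. Section 5 draws the consequences for the choice of $\boldsymbol\alpha$ and $n$ and works out examples.

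## 2. The Role of the Tails in the MaxEnt Setup

It is convenient to pass to $t=\ln x$. Put

$$w(t)=e^tf(e^t),\qquad \varphi(t)=-\ln f(e^t)=t-\ln w(t),$$

so that $w$ is the density of $\ln X$. We make two assumptions throughout.

**(H1)** There are $a,b>0$ such that $f(x)\asymp x^{b-1}$ on $(0,1]$ and $f(x)\asymp x^{-a-1}$ on $[1,\infty)$.

Here $\asymp$ means that the ratio lies between two positive constants. Equivalently, $w(t)\asymp\min(e^{bt},e^{-at})$. The moment $E(X^\alpha)$ is finite exactly for $-b<\alpha<a$, and we write $W=a+b$.

**(H2)** The function $\varphi$ is continuous, its distributional derivative $\varphi''$ is a finite signed measure, and

$$\Phi(\xi):=-\frac1{\xi^2}\int e^{-i\xi t}\varphi''(dt)=\xi^{-s}e^{-\theta\xi}\Big(\sum_jd_je^{-i\xi t_j}+o(1)\Big),\qquad\xi\to+\infty.\tag{3}$$

Here $\theta\ge0$ and $s\in\mathbb R$. The sum is finite and non-empty, the $t_j$ are distinct reals, and the $d_j$ are non-zero complex numbers.

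Away from the origin, $\Phi$ is the Fourier transform of $\varphi$. The case $\theta>0$ describes an analytic log-density whose dominant singularities lie at $t_j\pm i\theta$. The case $\theta=0$ describes kinks or weaker singularities at the real points $t_j$. In that case $s\ge2$, because $\xi^2\Phi(\xi)$ is bounded. Section 5 verifies both assumptions for the Lomax, Burr, log-logistic, half-Student and double Pareto laws.

Entropy-based selection of exponents goes back to [3]. The half-line is treated in [4], and the method is widely used in structural reliability [5]. Zabolotnii [6] recently stressed that a density (1) cannot have an algebraic tail, and compared families of constraints numerically.

The standard rates for exponential families are those of Barron and Sheu [7]. They concern bounded intervals and prescribed bases, and they reduce the divergence to a least squares error for the log-density. Remark 1 shows that this reduction gives the wrong power of $n$ here.

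On the logarithmic scale, the closest results concern polynomial approximation with the weight $e^{-|t|}$. Logarithmic rates for that problem were obtained by Freud, Giroux and Rahman [8], by Lubinsky [9] and, in sharp $L^2$ form, by Bizeul and Klartag [10]. Polynomials in $t$ correspond to the limit in which all exponents coalesce at zero. These results cover neither free exponents nor entropy. To our knowledge, the order of (2) has not been determined before for any density satisfying (H1).

Several of our tools are borrowed. Annihilating exponentials with a Blaschke product is the classical device behind the Müntz–Szász theorem [11]. The polynomials in Lemma 4 are of Meixner–Pollaczek type, and their use through a conformal map follows [10]. Integrating the defect of a truncated three-term recurrence is familiar from the analysis of the Lanczos method [12].

## 3. A Reminder about Transforms in a Strip

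Constants $c,C>0$ may depend on $f$, on $\alpha_{\max}$ and on auxiliary fixed parameters. They never depend on $n$, on $\boldsymbol\alpha$ or on the competing density. The same uniformity holds for $O(\cdot)$ and $o(\cdot)$, and $n$ is always large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

A density $g$ on $\mathbb R$ is *admissible* if $\int e^{\alpha_jt}(g-w)\,dt=0$ for $j=0,\dots,n$. The corresponding density on $(0,\infty)$ has entropy $\mathcal H(g)=\int g\,(t-\ln g)\,dt$. Thus $R(\boldsymbol\alpha)$ is the supremum of $\mathcal H(g)-h_f$ over admissible $g$, and $h_f=\int w\varphi$.

The *transform* of a function $k$ is $K(z)=\int e^{zt}k(t)\,dt$.

**Lemma 1.** *If $\int(1+t^2)|k|\,dt<\infty$, then*

$$\Big|\int k\varphi\,dt-\frac1{2\pi}\int_{|\xi|>1}K(i\xi)\Phi(\xi)\,d\xi\Big|\le C\max_{0\le j\le2}\ \sup_{|\xi|\le1}\Big|\frac{d^j}{d\xi^j}K(i\xi)\Big|.$$

**Proof.** Since $|\Phi(\xi)|\le C\xi^{-2}$, the integral

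$$\frac1{2\pi}\int\big(e^{i\xi t}-(1+i\xi t)\mathbb 1_{|\xi|\le1}\big)\Phi(\xi)\,d\xi$$

converges absolutely. Its second distributional derivative is $\varphi''$, so it differs from $\varphi$ by an affine function. Integrate against $k$ and use Taylor's formula on $|\xi|\le1$. □

Let $S=\{-b<\operatorname{Re}z<a\}$. Functions holomorphic in $S$ produce admissible densities as follows.

**Lemma 2.** *Let $K$ be holomorphic in $S$ and tend to $0$ uniformly as $|\operatorname{Im}z|\to\infty$. Suppose that*

$$m_1=\sup_{-b<x<a}\int|K(x+iy)|\,dy,\qquad m_2^2=\sup_{-b/2\le x\le a/2}\int|K(x+iy)|^2dy$$

*are finite. Then $K$ is the transform of a function $k$ with $|k|\le Cm_1w$ and $\int|k|^2/w\le Cm_2^2$.*

*If moreover $K(\alpha_j)=0$ for $j=0,\dots,n$ and $m_1$ is small enough, then*

$$R(\boldsymbol\alpha)\ge2\operatorname{Re}\int k\varphi-\Big(\frac12+Cm_1\Big)\int\frac{(2\operatorname{Re}k)^2}{w}.\tag{4}$$

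**Proof.** By Cauchy's theorem, $k(t)=\frac1{2\pi}\int K(x+iy)e^{-(x+iy)t}dy$ does not depend on $x\in(-b,a)$. Letting $x\to a$ and $x\to-b$ gives the pointwise bound. Plancherel's theorem at $x=a/2$ and $x=-b/2$ gives the integral bound. Fourier inversion shows that $K$ is the transform of $k$.

Under the further assumptions, $g=w+2\operatorname{Re}k$ is admissible, and

$$\mathcal H(g)-h_f=\int(g-w)\varphi-\int g\ln(g/w).$$

Now use $(1+u)\ln(1+u)=u+(\tfrac12+O(|u|))u^2$. □

We also need the strips of half the width,

$$S_\sigma=\{-(b+\sigma)/2<\operatorname{Re}z<(a-\sigma)/2\},\qquad0\le\sigma\le\alpha_{\max}<a.$$

Put $\vartheta=\pi(b-a+2\sigma)/(2W)$, so that $\cos\vartheta\ge c$. The function

$$\zeta(z)=\frac{e^{2\pi iz/W}-1}{e^{2\pi iz/W}+e^{-2i\vartheta}}$$

maps $S_\sigma$ conformally onto the unit disc, with $\zeta(0)=0$. Direct calculation gives

$$\zeta'=\frac{\pi i}{W\cos\vartheta}(1-\zeta)(e^{i\vartheta}+e^{-i\vartheta}\zeta)=:p_0+p_1\zeta+p_2\zeta^2.\tag{5}$$

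For real $v$ and $r=e^{-2\pi v/W}$, we have $1-|\zeta(iv)|^2\ge4r\cos^2\vartheta/(1+r)^2$. Hence

$$|\zeta(iv)|\le\exp\big(-ce^{-2\pi|v|/W}\big).\tag{6}$$

Finally, we recall the Hermite–Genocchi formula [13] for the divided differences of $z\mapsto e^{zt}$:

$$[z_0,\dots,z_N]e^{\,\cdot\,t}=\frac{t^N}{N!}\,E\exp\Big(t\sum_jU_jz_j\Big),\tag{7}$$

where $(U_0,\dots,U_N)$ is uniformly distributed on the probability simplex.

## 4. Residual Entropy in the Fractional Moment Problem

### 4.1. The Frequencies Fixed by the Moments

In this subsection the exponents are distinct points of $(0,\alpha_{\max}]$ with $\alpha_{\max}<a$, and $g$ is any admissible density. We show that $g$ and $w$ have almost the same characteristic function up to a frequency close to $(W/\pi)\ln n$. The transform of $g$ need not exist throughout $S$, and the exponents may be arbitrarily close together. The positivity of $g$ overcomes both difficulties.

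**Lemma 3.** *We have $\int_0^\infty t^2g\,dt\le C$. Moreover, there are constants $\ell,c_0>0$ and an exponent $\sigma\in\{\alpha_1,\dots,\alpha_n\}$ such that*

$$\Big|\int e^{(\sigma+iy)t}(g-w)\,dt\Big|\le Ce^{-c_0n},\qquad|y|\le\ell.$$

**Proof.** By (7), $2[0,\alpha_1,\alpha_2]e^{\,\cdot\,t}\ge t^2\mathbb 1_{t>0}$. The left side has the same integral against $g$ as against $w$, which proves the first claim.

Let $\ell=\min(b,a-\alpha_{\max})/8$. For $0\le x\le\alpha_{\max}$,

$$\int\frac{|t|^N}{N!}e^{xt}w\,dt\le(4\ell)^{-N}\int e^{4\ell|t|+xt}w\,dt\le C(4\ell)^{-N}.$$

Some interval of length $\ell$ contains distinct exponents $\sigma,\beta_1,\dots,\beta_N$ with $N$ even and $N\ge cn$. The function $V(t)=[\sigma,\beta_1,\dots,\beta_N]e^{\,\cdot\,t}$ is non-negative, and $\int Vg=\int Vw\le C(4\ell)^{-N}$.

Let $z=\sigma+iy$ with $|y|\le\ell$. By Newton's interpolation formula, $e^{zt}$ differs from a linear combination of the $e^{\beta_jt}$ by

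$$\prod_{j=1}^N(z-\beta_j)\cdot[z,\beta_1,\dots,\beta_N]e^{\,\cdot\,t}.$$

By (7), this has modulus at most $(2\ell)^NV(t)$. Its integral against $g-w$ is therefore $O(2^{-N})$. □

Put $L=c_0n/\ell^2$ and define

$$d\nu=e^{\sigma t-t^2/2L}g\,dt,\qquad d\mu=e^{\sigma t-t^2/2L}w\,dt,\qquad J(z)=\int e^{zt}\,d(\nu-\mu).$$

Both measures have mass at most $E(X^\sigma)\le C$.

**Lemma 4.** *For all real $\xi$, $|J(i\xi)|\le Cn^4\exp\big(-cne^{-\pi|\xi|/W}\big)$.*

**Proof.** We may assume $|\xi|\le(W/\pi)\ln n$, since otherwise the bound is trivial.

1\. *Smallness in a disc.* Insert the identity

$$e^{zt-t^2/2L}=\sqrt{L/2\pi}\int e^{iyt}e^{L(z-iy)^2/2}dy$$

into the definition of $J$. Use Lemma 3 for $|y|\le\ell$ and the trivial bound elsewhere. For $|z|\le\ell/4$ this gives

$$|J(z)|\le Ce^{L\ell^2/32}\big(e^{-c_0n}+e^{-9L\ell^2/32}\big)\le Ce^{-c_0n/4}.\tag{8}$$

2\. *A family of polynomials.* Let $Z$ be the inverse of the map $\zeta$ of $S_\sigma$, and expand

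$$e^{Z(\zeta)t}=\sum_{j\ge0}P_j(t)\zeta^j.$$

By (5), there is a constant $r\in(0,1)$ with $|Z|\le\ell/8$ on $|\zeta|\le r$. Cauchy's formula on $|\zeta|=r$ and (8) bound the integrals of $P_jP_l$ and $P_j\overline{P_l}$ against $\nu-\mu$ by $Cr^{-j-l}e^{-c_0n/4}$. Taking $m=\lfloor c_1n\rfloor$ with $c_1$ small, we obtain

$$\Big|\int P_jP_l\,d(\nu-\mu)\Big|+\Big|\int|P_j|^2d(\nu-\mu)\Big|\le Ce^{-cn},\qquad j,l\le m+1.\tag{9}$$

Next, apply Harnack's inequality to the distances of $\operatorname{Re}Z$ from the two sides of $S_\sigma$. For $j\ge1$, on the circle $|\zeta|=j/(j+1)$ it gives

$$-\tfrac{2j}{2j+1}(b+\sigma)\le2\operatorname{Re}Z\le\tfrac{2j}{2j+1}(a-\sigma).$$

The density of $\mu$ is at most $C\min(e^{(b+\sigma)t},e^{-(a-\sigma)t})$. Cauchy's estimate on that circle therefore yields $\int|P_j|^2d\mu\le Cj$. By (9),

$$\int|P_j|^2d(\nu+\mu)\le Cn,\qquad j\le m+1.\tag{10}$$

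3\. *Approximation at half the frequency.* Let $Q(z,t)=\sum_{j\le m}P_j(t)\zeta(z)^j$. The full series is annihilated by $\partial_z-t$. Comparing coefficients by means of (5), we find

$$(\partial_z-t)Q=mp_2P_m\zeta^{m+1}-(m+1)p_0P_{m+1}\zeta^m,\qquad Q(0,t)=1.$$

Integrate $\partial_z(e^{-zt}Q)$ along the segment from $0$ to $i\xi/2$, on which $|e^{-zt}|=1$. By (6), the error $\epsilon(t)=|Q(i\xi/2,t)-e^{i\xi t/2}|$ satisfies

$$\epsilon(t)\le Cn|\xi|\,\big(|P_m(t)|+|P_{m+1}(t)|\big)\exp\big(-cne^{-\pi|\xi|/W}\big).$$

By (10), its norm in $L^2(\nu+\mu)$ is at most $Cn^2\exp(-cne^{-\pi|\xi|/W})$.

4\. *Squaring.* We have $|e^{i\xi t}-Q(i\xi/2,t)^2|\le2\epsilon+\epsilon^2$. By (9), the integral of $Q(i\xi/2,\cdot)^2$ against $\nu-\mu$ is $O(n^2e^{-cn})$. Together with step 3, this proves the lemma. □

It remains to remove the factor $e^{\sigma t-t^2/2L}$.

**Proposition 1.** *For every $A>0$ there is a constant $A_1\ge A$ with the following property. Put*

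$$T=A_1\ln n,\qquad\Omega_0=\frac W\pi\ln\frac n{\ln n}-A_1.$$

*Then, for large $n$, every admissible $g$ satisfies*

$$\int_{|t|>T}g\,dt\le n^{-A},\qquad\sup_{|\xi|\le\Omega_0}\Big|\int e^{i\xi t}(g-w)\,dt\Big|\le n^{-A}.$$

**Proof.** Write $\lambda=\ln n$. Let $\chi$ be the convolution of $\mathbb 1_{[-2M\lambda,2M\lambda]}$ with the centered normal density of variance $\lambda$. Then $0\le\chi\le1$, and

- $1-\chi\le2n^{-M^2/2}$ for $|t|\le M\lambda$;
- $\chi\le1/2$ for $|t|\ge2M\lambda$;
- $\chi\le e^{-t^2/8\lambda}$ for $|t|\ge4M\lambda$.

Fix $M$ so large that $\int(1-\chi)w\le n^{-A-1}$.

The entire function $H(t)=\chi(t)e^{-\sigma t+t^2/2L}$ satisfies $|H(t+iy)|\le e^{y^2/2\lambda}H(t)$. Since $L\ge8\lambda$, it also satisfies $\int H\le n^{M_1}$ for some constant $M_1$. Shifting the contour in its Fourier integral by $-i\lambda y$, we get

$$H(t)=\int\widehat H(y)e^{iyt}dy,\qquad|\widehat H(y)|\le n^{M_1}e^{-\lambda y^2/2}.$$

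For $|\xi|\le\Omega_0$, split the next integral at $|y|=M_2$ and apply Lemma 4 to the inner part:

$$\Big|\int e^{i\xi t}\chi\,(g-w)\,dt\Big|=\Big|\int\widehat H(y)J(i\xi+iy)\,dy\Big|\le Cn^{M_1}\Big(n^{-M_2^2/2}+n^{4-c\exp(\pi(A_1-M_2)/W)}\Big).$$

Choose $M_2$, and then $A_1\ge\max(A,2M)$, so that this is at most $n^{-A-1}$. The case $\xi=0$ gives $\int(1-\chi)g\le2n^{-A-1}$. Both assertions follow. □

### 4.2. The Frequencies Left Free

Now let the exponents be arbitrary points of $(-b,a)$. To apply Lemma 2, we need a function that vanishes at the exponents and is close to $1$ at high frequencies. A Blaschke product achieves this above $(W/\pi)\ln n$. The exact rate requires the slightly lower threshold

$$\Omega_n=\frac W\pi\ln\frac n{\sqrt{\ln n}}.\tag{11}$$

We reach it by allowing the function to be large outside $\overline{S_0}$, where only $m_1$ is affected. Put $Y_n=(W/2\pi)\ln n$.

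**Lemma 5.** *Fix $\kappa>0$. There are functions $B$ and $F$, holomorphic in $S$ and vanishing at $\alpha_0,\dots,\alpha_n$, such that, with $z=x+iy$:*

(i) *$|B|\le1$ and $|B(z)-1|\le Cne^{-\pi y/W}$ in $S$;*

(ii) *$|F|\le n^{\kappa/2}$ in $S$;*

(iii) *$|F(z)|\le C$ and $|F(z)-1|\le Ce^{-2\pi(y-\Omega_n)/W}$ for $-b/2\le x\le a/2$ and $y\ge Y_n$.*

**Proof.** The function $\omega=\exp\{i\pi(z-\frac{a-b}2)/W\}$ maps $S$ onto the right half-plane, and $|\omega|=e^{-\pi y/W}$. It maps $\overline{S_0}$ into the sector $|\arg\omega-\gamma|\le\pi/4$, where $\gamma=\pi(b-a)/(4W)$ satisfies $|\gamma|<\pi/4$.

Let $\omega_j$ be the image of $\alpha_j$, so that $|\omega_j|=1$. Put

$$B=\prod_{j=0}^n\frac{1-\omega\overline{\omega_j}}{1+\omega\omega_j},\qquad\Lambda=2\sum_{j=0}^n\operatorname{Re}\omega_j\in(0,4n].$$

Each factor has modulus at most $1$, and $\ln B=-\Lambda\omega+O(n|\omega|^2)$ for $|\omega|\le1/2$. This gives (i), the second bound being trivial when $n|\omega|>1/2$.

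Now define

$$\rho=e^{2i\gamma}\,\frac{\kappa\cos(2\gamma)\ln n}{8n},\qquad F=B\exp\Big(\frac{\Lambda\omega\rho}{\omega+\rho}\Big).$$

Since $\operatorname{Re}(1/\omega+1/\rho)\ge\cos(2\gamma)/|\rho|$, the argument of the exponential has modulus at most $(\kappa/2)\ln n$. This gives (ii).

For $y\ge Y_n$ we have $n|\omega|^2\le1$ and

$$\ln F=-\frac{\Lambda\omega^2}{\omega+\rho}+O(n|\omega|^2).$$

In the sector, both $1/\omega$ and $\rho/\omega^2$ have non-negative real part. So does $\omega^2/(\omega+\rho)$, the reciprocal of their sum. Hence $|F|\le C$ there.

Finally, $|\omega+\rho|\ge\operatorname{Re}\rho\ge c\ln n/n$, so

$$|\ln F|\le Cn^2|\omega|^2/\ln n=Ce^{-2\pi(y-\Omega_n)/W}.$$

Together with $|F|\le C$, this proves (iii). □

### 4.3. Rate of Entropy Convergence

The two preceding subsections combine to give the exact rate.

**Theorem 1 (Main result).** *Let $f$ satisfy (H1) and (H2), and fix $0<\alpha_{\max}<a$. For large $n$, the lower bounds below hold uniformly over all choices of $n$ exponents in $(-b,a)$. The upper bounds hold uniformly over all choices of $n$ distinct exponents in $(0,\alpha_{\max}]$.*

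(a) *If $\theta>0$ and $\kappa=\theta(a+b)/\pi$, then*

$$c\,\frac{(\ln n)^{\kappa-2s}}{n^{2\kappa}}\le R(\boldsymbol\alpha)\le C\,\frac{(\ln n)^{\kappa-2s}}{n^{2\kappa}}.$$

(b) *If $\theta=0$ and $\Gamma=\dfrac{\sum_jw(t_j)|d_j|^2}{2\pi(2s-1)}$, then*

$$\big(\Gamma-o(1)\big)\Big(\frac{a+b}\pi\ln n\Big)^{1-2s}\le R(\boldsymbol\alpha)\le\big(\Gamma+o(1)\big)\Big(\frac{a+b}\pi\ln n\Big)^{1-2s}.$$

**Proof.** Put $\delta(\xi)=\xi^{-s}e^{-\theta\xi}$. By (11), the rate in (a) is comparable to $\delta(\Omega_n)^2$. By (3),

$$|\Phi(\xi)|\le C\delta(\Omega)\,(1+|\xi-\Omega|)^{|s|}e^{-\theta(\xi-\Omega)},\qquad\xi,\Omega\ge1.\tag{12}$$

**1. Lower bound for $\theta>0$.** Let $\Omega=\Omega_n+M$ and

$$G(z)=\exp\{v(z-i\Omega)^2+t_1z\},\qquad K=\varepsilon\,\delta(\Omega)\,FG.$$

The constants $v,M>0$ and the complex number $\varepsilon$, with $|\varepsilon|\le1$, are chosen below.

In $S$ we have $|G(x+iy)|\le Ce^{-v(y-\Omega)^2}$. Since $\Omega-Y_n\ge c\ln n$, Lemma 5(ii) shows that the region $y\le Y_n$ contributes negligibly to every integral in this step. By Cauchy's estimates, the error term in Lemma 1 is negligible too. Lemma 5(ii) and (iii) give

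$$m_1\le C\delta(\Omega)n^{\kappa/2}\to0,\qquad m_2\le C|\varepsilon|\delta(\Omega).$$

Let $I=\int_{|y|>1}F(iy)G(iy)\Phi(y)\,dy$, and substitute $y=\Omega+u$. From (3), (12), Lemma 5(iii) and dominated convergence,

$$\frac I{\delta(\Omega)}=\sum_jd_je^{i\Omega(t_1-t_j)}\int e^{-vu^2-\theta u+iu(t_1-t_j)}du+O(e^{-2\pi M/W})+o(1).$$

The constant in the $O$-term depends on $v$ but not on $M$. The sum has modulus at least

$$\sqrt{\pi/v}\;e^{\theta^2/4v}\Big(|d_1|-\sum_{j\ne1}|d_j|e^{-(t_1-t_j)^2/4v}\Big).$$

Fix $v$ so small that this is positive, and then fix $M$ large. We obtain $|I|\ge c\delta(\Omega)$.

Choose the argument of $\varepsilon$ so that $\varepsilon I>0$. Up to a negligible term, Lemmas 1 and 2 give

$$R(\boldsymbol\alpha)\ge(c|\varepsilon|-C|\varepsilon|^2)\,\delta(\Omega)^2.$$

A small fixed $|\varepsilon|$ proves the lower bound in (a).

**2. Lower bound for $\theta=0$.** For $\Omega>1$, put

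$$u_j(t)=\frac1\pi\operatorname{Re}\Big(d_j\int_1^\infty\xi^{-s}e^{i\xi t}d\xi\Big),\qquad u_{j,\Omega}(t)=\Omega^{1-s}u_j\big(\Omega(t-t_j)\big).$$

Plancherel's theorem gives $\int u_j^2=|d_j|^2/(\pi(2s-1))$. As $\Omega\to\infty$, the function $u_{j,\Omega}$ concentrates at $t_j$. Hence, for every bounded continuous $\phi$,

$$\Omega^{2s-1}\int\phi\,u_{j,\Omega}u_{l,\Omega}\,dt\longrightarrow\mathbb 1_{j=l}\,\frac{\phi(t_j)|d_j|^2}{\pi(2s-1)}.\tag{13}$$

Fix $\varepsilon>0$, take $\Omega=(1+\varepsilon)(W/\pi)\ln n$, and let

$$G(z)=\frac1{\sqrt\pi}\sum_jw(t_j)\overline{d_j}\,e^{t_jz}\int_\Omega^\infty\xi^{-s}e^{(z-i\xi)^2}d\xi.$$

This is the transform of a function $k^0$ with

$$2\operatorname{Re}k^0=\sum_jw(t_j)e^{-(t-t_j)^2/4}u_{j,\Omega}.$$

By (13), $\int(2\operatorname{Re}k^0)^2/w=(2\Gamma+o(1))\Omega^{1-2s}$.

After the rescaling $y=\Omega u$, the Gaussian kernel in $G(iy)$ is an approximate identity. Therefore, in $L^2(dy)$,

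$$G(iy)=y^{-s}\mathbb 1_{y>\Omega}\sum_jw(t_j)\overline{d_j}e^{it_jy}+o(\Omega^{1/2-s}).$$

Apply Lemma 1 to $k^0$. Its error term and the range $y\le\Omega/2$ are negligible. By (3), with the Riemann–Lebesgue lemma for the cross terms,

$$2\operatorname{Re}\int k^0\varphi=(2\Gamma+o(1))\,\Omega^{1-2s}.$$

Now take $K=BG$, for which $m_1\le C\Omega^{1-s}\to0$. By Lemma 5(i) and Minkowski's inequality, the $L^1$ and $L^2$ norms of $K-G$ on vertical lines in $S$ are at most

$$Cn\int_\Omega^\infty e^{-\pi\xi/W}d\xi\le Cn^{-\varepsilon}.$$

By the first part of Lemma 2, replacing $k$ with $k^0$ in (4) costs $O(n^{-\varepsilon})$. Thus $R(\boldsymbol\alpha)\ge(\Gamma-o(1))\Omega^{1-2s}$. Since $\varepsilon$ is arbitrary, the lower bound in (b) follows.

**3. A reduction common to both upper bounds.** Let $g$ be admissible. Apply Proposition 1 with $A=20\kappa$ if $\theta>0$, and with $A=1$ if $\theta=0$. Put $g_0=g\mathbb 1_{|t|\le T}$ and $k=g_0-w$. The transform of $k$ satisfies

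$$|K(i\xi)|\le2n^{-A},\qquad|\xi|\le\Omega_0.\tag{14}$$

For $u\ge0$, we have both $u(t-\ln u)\le e^t$ and $u(t-\ln u)\le2tu+e^{-t}$. Use the first for $t<-T$ and the second for $t>T$. By Lemma 3 and the Cauchy–Schwarz inequality, the set $|t|>T$ contributes at most $Cn^{-A/2}$ to $\mathcal H(g)$. Consequently,

$$\mathcal H(g)-h_f\le\int k\varphi-\mathcal D+Cn^{-A/2},\qquad\mathcal D=\int\Big(g_0\ln\frac{g_0}w-g_0+w\Big).$$

The function $u(\xi)=K(i\xi)$ satisfies $|u'''|\le CT^3$. We use the Landau inequality on $[-1,1]$,

$$\|u^{(j)}\|_\infty\le C\big(h^{-j}\|u\|_\infty+h^{3-j}\|u'''\|_\infty\big),\qquad j\le2,\quad0<h\le1.$$

With $h=n^{-A/3}$ and (14), it shows that the error in Lemma 1 is $O(n^{-A/4})$. By (14), the frequencies $1<|\xi|\le\Omega_0$ contribute $O(n^{-A})$. Hence

$$\mathcal H(g)-h_f\le\int k\psi-\mathcal D+Cn^{-A/4},\qquad\psi(t)=\frac1{2\pi}\int_{|\xi|>\Omega_0}\Phi(\xi)e^{i\xi t}d\xi.\tag{15}$$

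The function $\psi$ is real, and $\|\psi\|_\infty\to0$.

**4. Upper bound for $\theta=0$.** Maximizing the integrand pointwise over $g_0$ gives

$$\int k\psi-\mathcal D\le\int w(e^\psi-1-\psi)=\big(\tfrac12+o(1)\big)\int w\psi^2.$$

By (3) and Plancherel's theorem, $\psi=\sum_ju_{j,\Omega_0}+o(\Omega_0^{1/2-s})$ in $L^2(dt)$. By (13), the right side above equals $(\Gamma+o(1))\Omega_0^{1-2s}$. Since $\Omega_0\sim(W/\pi)\ln n$, this completes (b).

**5. Upper bound for $\theta>0$.** Here $\|\psi\|_\infty\le n^{-\kappa+o(1)}$. Put

$$\eta^2=\int(\sqrt{g_0}-\sqrt w)^2,\qquad k_1=2\sqrt w\,(\sqrt{g_0}-\sqrt w).$$

Then $\mathcal D\ge\eta^2$, $\|k-k_1\|_1=\eta^2$ and $\|k_1\|_1\le2\eta$. Inequality (15) gives

$$\mathcal H(g)-h_f\le\int k_1\psi-\frac{\eta^2}2+Cn^{-5\kappa}.\tag{16}$$

If $\eta\ge n^{-\kappa/2}$ or $\eta\le n^{-2\kappa}$, the bound $|\int k_1\psi|\le2\eta\|\psi\|_\infty$ makes the right side at most $n^{-3\kappa+o(1)}$, which suffices. We may therefore assume $n^{-2\kappa}<\eta<n^{-\kappa/2}$.

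The transform $K_1$ of $k_1$ is holomorphic in $S_0$. Set

$$U(z)=\Big(\int_0^1|K_1(z+iv)|^2dv\Big)^{1/2}.$$

This is the norm of a holomorphic function with values in a Hilbert space, so $\ln U$ is subharmonic. Since $e^{2xt}w(t)\le C$ for $-b/2\le x\le a/2$, Plancherel's theorem gives $U\le C_1\eta$ in $S_0$. We take $C_1\ge2$. On the segment $\Sigma=[i(\Omega_0-2),i(\Omega_0-1)]$, (14) gives

$$U\le\eta^2+2n^{-A}\le C_1\eta\,n^{-\kappa/2}.$$

Let $\zeta$ be the map of Section 3 with $\sigma=0$, and consider the Green potential

$$\Pi(z)=-\int_{\Omega_0-2}^{\Omega_0-1}\ln|\zeta(z-iv)|\,dv.$$

It is continuous in $S_0$, harmonic off $\Sigma$, and tends to zero at the boundary and at infinity. By translation invariance, its maximum is a constant independent of $n$. The maximum principle in $S_0\setminus\Sigma$ yields

$$\ln\big(U/(C_1\eta)\big)\le-c\,\Pi\ln n.$$

By (6), $\Pi(iy)\ge ce^{-2\pi(y-\Omega_0)/W}$ for $y\ge\Omega_0$. Since $\Omega_n-\Omega_0=(W/2\pi)\ln\ln n+A_1$, it follows that

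$$U(iy)\le C\eta\exp\big(-ce^{-2\pi(y-\Omega_n)/W}\big),\qquad y\ge\Omega_0.$$

Split $[\Omega_0,\infty)$ into unit intervals and write $y_j=\Omega_0+j-\Omega_n$. The Cauchy–Schwarz inequality and (12) give

$$\Big|\int k_1\psi\Big|\le\frac1\pi\int_{\Omega_0}^\infty|K_1(i\xi)\Phi(\xi)|\,d\xi\le C\eta\,\delta(\Omega_n)\sum_{j\ge0}(1+|y_j|)^{|s|}\exp\big(-\theta y_j-ce^{-2\pi y_j/W}\big).$$

The terms decay exponentially as $y_j\to+\infty$ and doubly exponentially as $y_j\to-\infty$. The sum is therefore bounded uniformly in $n$. Finally, (16) gives

$$\mathcal H(g)-h_f\le C\eta\,\delta(\Omega_n)-\eta^2/2+Cn^{-5\kappa}\le C\delta(\Omega_n)^2.\qquad\square$$

**Remark 1.** *The upper bound in (a) cannot be obtained from weighted least squares. For exponents in $(-b/2,a/2)$, which is the range where $e^{\alpha t}\in L^2(w)$, one has*

$$\inf_{\lambda_0,\dots,\lambda_n}\int\Big(\varphi-\sum_j\lambda_je^{\alpha_jt}\Big)^2w\,dt\ge c\,n^{-\kappa}(\ln n)^{-2s}.$$

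*To see this, construct $B$ as in Lemma 5(i) for the strip $S_0$, whose width is $W/2$. Repeat step 1 with $K=BG$ and $\Omega=Y_n+M$. The resulting $k$ annihilates every $e^{\alpha_jt}$ and satisfies $\int|k|^2/w\le C$ and $|\int k\varphi|\ge c\delta(\Omega)$. The Cauchy–Schwarz inequality gives the claim. Thus the residual entropy decays with twice the exponent that the squared error can reach.*

## 5. Consequences for the Choice and the Number of α's

Let $R_n^*$ be the infimum of $R(\boldsymbol\alpha)$ over all choices of $n$ exponents in $(-b,a)$. It is a lower bound for the outcome of the nested minimization in [2], Equations (28) and (29), whatever algorithm is used.

### 5.1. The Choice of $(\alpha_1,\dots,\alpha_n)$

Dividing the upper bounds of Theorem 1 by the lower bounds gives the following.

**Corollary 1.** *Assume (H1) and (H2), and fix $0<\alpha_{\max}<a$. For large $n$, every choice of $n$ distinct exponents in $(0,\alpha_{\max}]$ satisfies $R(\boldsymbol\alpha)\le CR_n^*$. If $\theta=0$, then $R(\boldsymbol\alpha)/R_n^*\to1$ uniformly over these choices.*

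Equispaced, random and tightly clustered exponents in $(0,\alpha_{\max}]$ are therefore all of optimal order. Neither negative exponents nor exponents approaching the tail index improve that order.

### 5.2. The Choice of n

By Theorem 1, the least $n$ with $R_n^*\le\varepsilon$ satisfies, as $\varepsilon\to0$,

$$n\asymp\varepsilon^{-1/(2\kappa)}\Big(\ln\frac1\varepsilon\Big)^{1/2-s/\kappa}\quad(\theta>0),\qquad\ln n\sim\frac\pi W\Big(\frac\Gamma\varepsilon\Big)^{1/(2s-1)}\quad(\theta=0).$$

The theorem also bears on the rule in [2], Section 5.3, which stops when two successive optimal entropies are close. The sequence $R_n^*$ is non-increasing, and $R_m^*\le CR_{2m}^*$ for large $m$. Its decrements over $m\le n<2m$ sum to at most $R_m^*$. Hence at least half of these $n$ satisfy

$$R_n^*-R_{n+1}^*\le\frac{2R_m^*}m\le\frac{CR_n^*}n.$$

The same argument applies when the optimization is restricted to $(0,\alpha_{\max}]$. At such $n$, the last decrement understates the remaining error by a factor of at least $cn$.

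**Example 1.** *The generalized beta density of the second kind is*

$$f(x)\propto x^{\beta p-1}(1+x^\beta)^{-p-q},\qquad\beta,p,q>0.$$

*It satisfies (H1) with $b=\beta p$ and $a=\beta q$. Up to an affine function, $\varphi(t)=(p+q)\ln(1+e^{\beta t})$. So $\varphi''$ is a multiple of a logistic density, and*

$$\Phi(\xi)=-\frac{\pi(p+q)}{\xi\sinh(\pi\xi/\beta)}.$$

*Thus (H2) holds with $s=1$ and $\theta=\pi/\beta$, which gives $\kappa=p+q$. For every $\beta$,*

$$R_n^*\asymp n^{-2(p+q)}(\ln n)^{p+q-2}.$$

*Table 1 lists some special cases.*

**Table 1.** Exact order of the residual entropy with $n$ optimal fractional moments.

| Family | $(\beta,p,q)$ | Order of $R_n^*$ |
|---|---|---|
| Lomax (Pareto II), tail index $a$ | $(1,1,a)$ | $n^{-2a-2}(\ln n)^{a-1}$ |
| Burr XII | $(\beta,1,q)$ | $n^{-2q-2}(\ln n)^{q-1}$ |
| Log-logistic | $(\beta,1,1)$ | $n^{-4}$ |
| Half-Student, $\nu$ degrees of freedom | $(2,\frac12,\frac\nu2)$ | $n^{-\nu-1}(\ln n)^{(\nu-3)/2}$ |
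| Half-Cauchy | $(2,\frac12,\frac12)$ | $n^{-2}(\ln n)^{-1}$ |

**Example 2.** *The double Pareto density is*

$$f(x)=\frac{ab}{a+b}\min(x^{b-1},x^{-a-1}).$$

*Here $\varphi''$ is a point mass of size $W$ at the origin, so $\Phi(\xi)=-W\xi^{-2}$. Since $w(0)=ab/W$, Theorem 1(b) applies with $s=2$ and $\Gamma=abW/(6\pi)$. It gives*

$$R_n^*\sim\frac{\pi^2ab}{6(a+b)^2\ln^3n}.$$

*Even with optimal exponents, a residual entropy $\varepsilon$ requires a number of moments that is exponential in $\varepsilon^{-1/3}$.*

## 6. Conclusions

For heavy-tailed densities on $(0,\infty)$ satisfying (H1) and (H2), we have found how far the convergence theorem and the selection criterion of [2] can be improved. The analysis provides

1. a lower bound for the residual entropy, valid for all real exponents with finite moments and all multipliers;
2. a matching upper bound for all distinct exponents in $(0,\alpha_{\max}]$, with $\alpha_{\max}<a$ fixed;
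3. the exact logarithmic factor in the analytic case, and the exact constant in the case of finite smoothness.

The rate is governed by the length of the interval of finite moments and by the dominant singularities of the log-density. Within the range in item 2, the position of the exponents affects at most the constant.

These statements are asymptotic and concern exact moments of $X$ itself. They do not exclude a useful gain from optimization at small $n$. Nor do they apply to light tails or to bounded support, the setting of the numerical example in [2].
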